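# The Cost of Simulating Graph Transformers with Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate how many edges a *graph transformation* must create before standard message passing becomes as expressive as a graph transformer. The known simulation connects all pairs of the $n$ vertices. We prove that this is optimal up to a factor $n^{o(1)}$, even for input graphs with $O(n)$ edges, unless the transformation adds $n^{3/2-o(1)}$ vertices. No number of additional vertices brings the cost below $n^{1.58}$ edges. These bounds are unconditional. They allow arbitrary equivariant preprocessing of the graph structure and networks of any depth, width, and precision.

For shortest path encodings, we prove lower bounds of $n^{2-\varepsilon}$ edges with near-linearly many vertices and $n^{1.54}$ edges in general. Both hold already for one layer of 2-hop message passing. Near-linear simulation remains impossible on graphs of maximum degree six. In contrast, $O(n\log n)$ edges simulate all graph transformers at once whenever the automorphism group of the input is a 2-group.

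## 1 Introduction

We investigate whether graph transformers can be replaced by message passing graph neural networks (MPNNs) on a *sparse* transformed graph without losing expressivity. Veličković [2022] argued that expressive architectures can be viewed as message passing on a modified graph. Jogl et al. [2023] formalized this as *simulation* and constructed transformations for fifteen architectures. Among them is Generalized Distance WL [Zhang et al., 2023], which describes transformers such as Graphormer [Ying et al., 2021]. For transformers, the construction yields a complete graph. It therefore gives up the main advantage of MPNNs, whose cost on sparse graphs is linear.

It is not clear that this is necessary. With unbounded messages, one virtual node can collect all features and send them back. A transformation may also precompute any information about the structure and add any hierarchy of auxiliary vertices. Hence, neither communication bottlenecks nor computational hardness rule out a sparse simulation. In this paper, we show that equivariance does.

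**Related Work.** MPNNs are bounded by the Weisfeiler-Leman algorithm (WL) [Xu et al., 2019, Morris et al., 2019]. Zhang et al. [2023] and Black et al. [2024] give the corresponding description of transformers with relative encodings. Cai et al. [2023] show that MPNNs with a virtual node can approximate self-attention, while Rosenbluth et al. [2024] separate the two models when one network must serve all graph sizes. These works study one particular transformation. Alman and Yu [2025] limit subquadratic alternatives to transformers under a fine-grained complexity hypothesis. Bhattacharyya [2026] bounds the parameter cost of invariant networks with limited precision. We are not aware of an earlier superlinear lower bound for simulating structural attention on sparse graphs that covers all transformations and unbounded messages.

Our proofs build on several known ideas. Counting the orbits that symmetry forces is the basis of lower bounds for symmetric circuits [Anderson and Dawar, 2017, Dawar and Wilsenach, 2020]. Rossman [2019] and Pago [2023] apply it to parity computations. Our hard graphs use the parity gadgets of Cai et al. [1992] and symmetric variants of the distance-two construction of Roditty and Vassilevska Williams [2013]. Our upper bound combines the reduction of Roquette [1958] with ideas from fast Fourier transforms on groups [Baum, 1991].

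**Our Approach.** We place a pattern of signs on two sets of vertices, so that a transformer can tell whether the patterns agree. Automorphisms reverse these signs, and a vertex that is fixed by such an automorphism cannot store them. We call the other vertices *carriers* and prove that message passing can compare the patterns only along a path of carriers. By equivariance, the transformed graph contains every image of this path. We then show that some edge on the path has very many images.

**Main Contributions.** We give a near-linear simulation of all graph transformers on graphs whose automorphism group is close to a 2-group (Section 3). Our main result shows that on general sparse graphs the quadratic simulation is optimal among all transformations with $n^{3/2-\varepsilon}$ vertices (Section 4). We also prove lower bounds for shortest path transformers and 2-hop message passing (Section 5).

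## 2 Background

An input consists of a finite undirected graph $G=(V,E)$ with $n$ vertices and vertex features $x$. Logarithms have base two, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. We identify subsets of $[k]$ with vectors in $\mathbb F_2^k$ and write $\chi_J(a)=(-1)^{\sum_{i\in J}a_i}$.

**Definition 2.1.** (Graph Transformation) A graph transformation $R$ maps every graph $G$ to a finite directed graph $R(G)$ with labeled vertices and edges, whose vertex set contains $V$. Every isomorphism $G\to G'$ must extend to a label-preserving isomorphism $R(G)\to R(G')$.

As in Jogl et al. [2023], the transformation is deterministic, equivariant, and does not read the features. Unlike them, we place no limit on its runtime. WL starts with the color $c^0_z(x)$ consisting of the label of $z$ and, if $z\in V$, the feature $x(z)$. It then computes
$$c^{t+1}_z(x)=\mathrm{HASH}\big(c^t_z(x),\{\!\{(\mathrm{label}(y,z),c^t_y(x))\mid (y,z)\text{ is an edge}\}\!\}\big)$$
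with injective HASH. Every MPNN on $R(G)$ is at most as expressive as this coloring.

**Definition 2.2.** (Graph Transformer) A *structural encoding* $\rho$ assigns an isomorphism-invariant value $\rho_G(u,v)$ to every ordered pair of vertices of every graph $G$. The graph transformer with encoding $\rho$ is the color update function
$$\phi_\rho(v,G,c)=\mathrm{HASH}\big(c_v,\{\!\{(\rho_G(u,v),c_u)\mid u\in V\}\!\}\big).$$

The *shortest path transformer* uses the distance as its encoding. Restricting its multiset to vertices at distance at most two gives *2-hop message passing* [Abboud et al., 2022, Feng et al., 2022]. An algorithm *distinguishes* two feature assignments on $G$ if their multisets of colors differ in some iteration.

**Definition 2.3.** (Simulation on a Graph) $R$ *simulates* a color update function $\phi$ on $G$ if WL on $R(G)$ distinguishes all feature assignments that $\phi$ distinguishes on $G$.

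Both strong and weak simulation in the sense of Jogl et al. [2023] imply this property, so our lower bounds apply to both.

## 3 Sparse Simulation

We first show that dense attention can be avoided on many graphs, including graphs with exponentially many automorphisms. Full proofs are in Appendix A.

**Theorem 3.1.** *There is a graph transformation $R$ with the following property. Let $G$ have $n\ge2$ vertices and let $\lambda$ be the largest odd divisor of $|\mathrm{Aut}(G)|$. Then $R(G)$ has $O(\lambda n\log n)$ vertices and edges and simulates every graph transformer on $G$. Each transformer layer takes $O(\log n)$ iterations of WL.*

*Proof sketch.* It suffices to implement all linear maps on $\mathbb R^V$ that commute with the automorphisms. For a 2-group, we repeatedly choose an involution $a$ and replace basis vectors $v,av$ by $v\pm av$. Each replacement costs a constant number of edges per vector and halves the relevant orbits. When no suitable involution remains, the group acts almost freely and one Cayley graph suffices. For a general group, we take $\lambda$ copies of the construction for a Sylow 2-subgroup. □

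In a connected graph of maximum degree three, the stabilizer of an edge is a 2-group. This is due to Tutte; see Luks [1982].

**Corollary 3.2.** *If $G$ is connected, has maximum degree three, and has an edge orbit of size $s$, then $O(sn\log n)$ edges suffice to simulate every graph transformer on $G$.*

These results bound the size of the transformed graph. We make no claim about the time needed to construct it.

## 4 Limits of Sparse Simulation

For lower bounds we may assume that $\mathrm{Aut}(G)$ acts on $R(G)$ (Appendix B.1). Let $N\le\mathrm{Aut}(G)$ and let $\chi:N\to\{\pm1\}$ be a nontrivial homomorphism. A vertex $z$ of $R(G)$ is a *carrier* of $\chi$ if $\chi(g)=1$ for every $g\in N$ that fixes $z$. Paths ignore the direction of edges.

**Lemma 4.1.** (Carrier Lemma) *Let $A,B\subseteq V$ be disjoint $N$-invariant sets. Let $x:V\to\mathbb R$ have support $A\cup B$ and satisfy $x(gv)=\chi(g)x(v)$ for all $g\in N$. Obtain $x'$ by negating $x$ on $B$. If WL on $R(G)$ distinguishes $x$ from $x'$, then a path of carriers joins $A$ to $B$.*

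We apply this lemma to the *parity graph* $P_k$, where $k\ge6$ is even. It has three kinds of vertices:

1. A *parity* $(J,s)$ for every nonempty $J\subseteq[k]$ and $s\in\mathbb F_2$.
2. A *point* $a$ for every $a\in\mathbb F_2^k$. It is adjacent to $(\{i\},a_i)$ for all $i\in[k]$.
3. A *gadget* $(J,i,s,s')$ whenever $|J|\ge2$, $i\in J$, and $s,s'\in\mathbb F_2$. It is adjacent to $(J\setminus\{i\},s)$, $(\{i\},s')$, and $(J,s+s')$.

This graph has $n=\Theta(k2^k)$ vertices and at most $4n$ edges.

The *propagation encoding* is defined on all graphs as follows. Given $u$, mark its neighbors. Whenever a vertex of degree three has two marked neighbors, mark its third neighbor. Set $\rho(u,v)=1$ if $v$ is eventually marked and $\rho(u,v)=0$ otherwise. Lower bounds for $\rho$ carry over to every finer encoding, such as the stable WL color of $v$ after individualizing $u$.

**Theorem 4.2.** *Let $R$ simulate the transformer with the propagation encoding on the graphs $P_k$, and fix $\varepsilon>0$.*

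1. *$R(P_k)$ has at least $n^{\log 3-o(1)}$ edges, where $\log 3>1.58$.*
2. *If $R(P_k)$ has at most $n^{3/2-\varepsilon}$ vertices, then it has at least $n^{2-o(1)}$ edges.*

*Both statements hold even if only one transformer layer has to be simulated.*

*Proof sketch.* The translations and coordinate permutations of $\mathbb F_2^k$ act on $P_k$. For $|J|=k/2$, a path of carriers of $\chi_J$ must join the points to the parities $(J,s)$. Every vertex with fewer than $4^k$ images essentially stores the values of some set of coordinates. Along the path, this set shrinks from $[k]$ to $\emptyset$. Passing through sets of size $2k/3$ creates about $\binom{k}{2k/3}2^{2k/3}\approx3^k$ images, and skipping them is no cheaper. With fewer than $2^{(3/2-\varepsilon)k}$ vertices, the path must skip all sizes between $k/2$ and $3k/4$. An edge that does so has $4^{k-o(k)}$ images. □

Jogl et al. [2023, Section 5] leave open whether simulation can greatly increase the time and space that an architecture needs. This happens already for a linear aggregation.

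**Corollary 4.3.** *There is an equivariant color update function on the graphs $P_k$ that appends a linear function of the input colors, takes $n\log^{O(1)}n$ operations, and cannot be simulated with fewer than $n^{\log3-o(1)}$ edges. In particular, it cannot be weakly simulated.*

Full proofs are in Appendix B.

## 5 Limits for Shortest Path Encodings

The same obstruction affects standard architectures. Full proofs are in Appendix C.

**Theorem 5.1.** *Let $\phi$ be the shortest path transformer or 2-hop message passing.*

1. *There are arbitrarily large graphs with $O(n\log n)$ edges on which every simulation of $\phi$ has at least $n^{1.54}$ edges.*
2. *For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large graphs with $O(n\log n)$ edges on which every simulation of $\phi$ with at most $n^{1+\delta}$ vertices has at least $n^{2-\varepsilon}$ edges.*

*Both statements hold even if only one layer has to be simulated.*

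*Proof sketch.* For the first part, we replace the parities by partial assignments. For the second part, one side of the graph consists of words of vectors and the other of words of linear forms. A path of carriers has to convert vectors into forms. Doing so gradually requires a vertex orbit that records which positions have been converted, and this exceeds the vertex budget. Doing so at once creates a nearly quadratic number of edges. □

These graphs have vertices of high degree. A superlinear bound holds without them.

**Theorem 5.2.** *There are arbitrarily large graphs of maximum degree six on which every simulation of the shortest path transformer has at least $n^{1.004}$ edges.*

*Proof sketch.* The transformer compares words over five letters with many of their restrictions. We choose the omitted positions from an error-correcting code. Each restriction then requires its own large orbit of edges. □

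## 6 Discussion and Conclusion

**Discussion.** Some restriction on transformations is necessary: one that reads the features could precompute the output of the transformer, and one that breaks symmetry could assign identifiers. Randomized constructions such as Exphormer [Shirzad et al., 2023] therefore lie outside our model. Our lower bounds are worst-case statements about symmetric graphs, and Theorem 3.1 shows that hard instances must be symmetric. The quadratic bounds are tight in the exponent. For transformations with arbitrarily many vertices, we do not determine the optimal exponent, which lies between $\log3$ and $2$. We have not optimized the exponent in Theorem 5.2.

**Implications.** Our results have consequences for (1) the design of efficient architectures and (2) the theory of simulation. For (1): no subquadratic combination of structural rewiring, structural features, and near-linearly many virtual nodes matches shortest path attention, provided that it is deterministic and equivariant. More depth or width does not help. For (2): an equivariant layer can be polynomially cheaper than every MPNN that simulates it. The implementation of a layer may make arbitrary internal choices, whereas a transformed graph must contain all of them.

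**Conclusion.** Graph transformers can always be expressed as message passing, but in general not as sparse message passing. On sparse inputs, the complete graph is essentially the best possible simulation among those with at most $n^{3/2-\varepsilon}$ vertices.

## References

R. Abboud, R. Dimitrov, and İ. İ. Ceylan. Shortest path networks for graph property prediction. In *Learning on Graphs Conference*, 2022.

J. Alman and H. Yu. Fundamental limitations on subquadratic alternatives to transformers. In *ICLR*, 2025.

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

U. Baum. Existence and efficient construction of fast Fourier transforms on supersolvable groups. *Computational Complexity*, 1991.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. *arXiv:2612.30403*, 2026.

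M. Black, Z. Wan, G. Mishne, A. Nayyeri, and Y. Wang. Comparing graph transformers via positional encodings. In *ICML*, 2024.

C. Cai, T. S. Hy, R. Yu, and Y. Wang. On the connection between MPNN and graph transformer. In *ICML*, 2023.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

B. N. Cooperstein. Minimal degree for a permutation representation of a classical group. *Israel Journal of Mathematics*, 1978.

A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. In *ICALP*, 2020.

J. Feng, Y. Chen, F. Li, A. Sarkar, and M. Zhang. How powerful are K-hop message passing graph neural networks. In *NeurIPS*, 2022.

D. Gorenstein. *Finite Groups*. Chelsea, second edition, 1980.

F. Jogl, M. Thiessen, and T. Gärtner. Expressivity-preserving GNN simulation. In *NeurIPS*, 2023.

E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 1982.

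C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

B. Pago. Lower bounds for choiceless polynomial time via symmetric XOR-circuits. In *MFCS*, 2023.

L. Roditty and V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In *STOC*, 2013.

P. Roquette. Realisierung von Darstellungen endlicher nilpotenter Gruppen. *Archiv der Mathematik*, 1958.

E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin, and M. Grohe. Distinguished in uniform: Self-attention vs. virtual nodes. In *ICLR*, 2024.

B. Rossman. Subspace-invariant AC⁰ formulas. *Logical Methods in Computer Science*, 2019.

L. L. Scott. Representations in characteristic $p$. In *The Santa Cruz Conference on Finite Groups*, 1980.

H. Shirzad, A. Velingker, B. Venkatachalam, D. J. Sutherland, and A. K. Sinop. Exphormer: Sparse transformers for graphs. In *ICML*, 2023.

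P. Veličković. Message passing all the way up. In *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

C. Ying, T. Cai, S. Luo, S. Zheng, G. Ke, D. He, Y. Shen, and T.-Y. Liu. Do transformers really perform badly for graph representation? In *NeurIPS*, 2021.

B. Zhang, S. Luo, L. Wang, and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. In *ICLR*, 2023.

## A Proofs for Sparse Simulation (Section 3)

Let a finite group $\Gamma$ act on a finite set $X$. A *network* for $X$ is a directed graph on a $\Gamma$-set $Z\supseteq X$ with an invariant edge set. Each edge orbit defines an operator on $\mathbb R^Z$ that sums over the in-neighbors along that orbit. Each vertex orbit defines a coordinate projection. A *walk operator of length $L$* is a linear combination of products of these operators, each with at most $L$ edge operators.

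A *signed set* is a nonempty set $X=\{\pm b_1,\dots,\pm b_d\}$, where the $b_i$ form a basis of a real vector space on which $\Gamma$ acts linearly and permutes $X$. Let $U(X)$ be the space of functions $f:X\to\mathbb R$ with $f(-v)=-f(v)$. These are the restrictions of linear forms. A *block* is an orbit under $\Gamma$ and negation. We write $O_v$ for the block of $v$ and set $\Phi=\sum_{v\in X}\log|O_v|$.

**Lemma A.1.** *There is a constant $\kappa$ such that every signed set $X$ of a 2-group has a network with at most $\kappa\Phi$ edges and the following property. For all blocks $O,O'$, every equivariant linear map $U(O)\to U(O')$ is induced by a walk operator of length at most $\kappa(\log|O|+\log|O'|)$.*

*Proof.* We use induction on $|X|$ and may assume that $\Gamma$ acts faithfully.

**Case 1:** Some involution $a\in\Gamma$ does not act as $-1$, and every conjugate of $a$ acts as $a$ or $-a$.

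Keep each $v\in X$ with $av=\pm v$. Replace every other quadruple $\pm v,\pm av$ by the four vectors $\pm v\pm av$. By the assumption on conjugates, each block is kept or replaced as a whole, and the result $X'$ is a signed set. It splits into nonempty sets $X_+$ and $X_-$ of eigenvectors of $a$ with eigenvalues $1$ and $-1$. A replaced block $O$ contributes $|O|/2$ vectors to each.

Join each new vector to its two summands in both directions. This costs four edges per replaced vector. Summing along these edges implements the change of basis $U(X)\to U(X')$ on replaced blocks, and half the reverse sum implements its inverse. Kept blocks need no step. Every equivariant map commutes with $a$ and thus preserves $U(X_+)$ and $U(X_-)$.

If $a$ is central, apply the induction hypothesis to $X_+$ and $X_-$. Otherwise, its centralizer $C$ has index two and the elements outside $C$ exchange $X_+$ and $X_-$. An equivariant map is then determined by its restriction to $U(X_+)$, which is $C$-equivariant. Take a network $Z_+$ for $X_+$ under $C$ and form the induced network $\Gamma\times_C Z_+$. It consists of two copies of $Z_+$, containing $X_+$ and $X_-$ respectively. A walk operator on $Z_+$ extends to the walk operator that acts equivariantly on both copies.

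In either situation, no block grows and the blocks arising from a replaced block have at most half its size. Thus, the total potential of the two subproblems is at most $\Phi$ minus the number of replaced vectors. Both bounds follow for $\kappa\ge4$.

**Case 2:** There is no such involution.

If $\Gamma$ is nontrivial, it then has a unique central involution, which acts as $-1$. It has no normal subgroup $\mathbb Z_2^2$, since such a subgroup would contain $-1$ and an involution as in Case 1. Hence, all its abelian normal subgroups are cyclic. Such a 2-group is cyclic, dihedral, semidihedral, or generalized quaternion [Gorenstein, 1980, Theorem 5.4.10]. In particular, it has a cyclic subgroup $\langle r\rangle$ of index at most two that contains $-1$. As $-1$ fixes no vector of $X$, all stabilizers meet $\langle r\rangle$ trivially and have order at most two. The last statement also holds for trivial $\Gamma$.

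Let $S$ consist of the elements $r^{2^j}$ and, if there is one, an element outside $\langle r\rangle$. For trivial $\Gamma$, let $S$ be empty. Every group element is a product of $O(\log|\Gamma|)$ elements of $S$. Add a copy of $\Gamma$, acted on by left multiplication, with edges $gs\to g$ for $s\in S$. For one representative $v$ of each $\Gamma$-orbit in $X$, join $g$ and $gv$ in both directions.

For representatives $v,v'$ and any $s\in\Gamma$, the map
$$f\longmapsto\Big(w\mapsto\sum_{g:\,gv'=w}f(gsv)\Big)$$
is a walk operator of length $2+O(\log|\Gamma|)$. It is a positive multiple of the adjacency operator of the orbit of $(sv,v')$, and these operators span all equivariant maps on $\mathbb R^X$. There are at most $4|X|+O(|\Gamma|\log|\Gamma|)$ edges. Both bounds follow because every block has size at least $\max(2,|\Gamma|/2)$. □

*Proof of Theorem 3.1.* Let $P$ be a Sylow 2-subgroup of $\mathrm{Aut}(G)$, so that its index is $\lambda$. Apply Lemma A.1 to $X=\{\pm b_v\mid v\in V\}$. Attach $V$ by the edges $v\to\pm b_v$ and $b_v\to v$. The resulting network has $O(n\log n)$ edges and no isolated vertices. It implements every $P$-equivariant map $M$ on $\mathbb R^V$ by walks of length $O(\log n)$ that visit $V$ only at their ends.

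Induce the part outside $V$ from $P$ to $\mathrm{Aut}(G)$. This gives $\lambda$ translated copies attached to the same set $V$. The corresponding walk operator is $\sum_{gP}gMg^{-1}$, which equals $\lambda M$ if $M$ commutes with $\mathrm{Aut}(G)$. Label vertices and edges by their orbits. Fixing this construction for one graph in each isomorphism class defines $R$.

If a function on the vertices is determined by the WL colors in iteration $t$, then its image under a walk operator of length $L$ is determined by the colors in iteration $t+L$. For every value $q$, the matrix with entries $M_{vu}=\mathbf 1[\rho_G(u,v)=q]$ commutes with $\mathrm{Aut}(G)$. Applying these matrices to the indicator functions of the current transformer colors yields the multiset in Definition 2.2. None of the operators depends on the features, so the theorem follows by induction on the layers. □

## B Proofs for Limits of Sparse Simulation (Section 4)

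### B.1 Carriers (Lemma 4.1)

We first justify that $\mathrm{Aut}(G)$ acts on $R(G)$. Let $K$ be the group of automorphisms of $R(G)$ that fix $V$ pointwise. For all features, the WL colors are constant on the orbits of $K$. Contract each orbit and record its size in its label. If there are edges from $O'$ to $O$, keep one, labeled with the multiset of labels on the edges from $O'$ to any one vertex of $O$.

By induction on the iterations, the WL color of an orbit determines the original color of its members. The contracted graph therefore distinguishes all features that $R(G)$ does, and it has no more vertices or edges. Two extensions of an automorphism of $G$ differ by an element of $K$, so $\mathrm{Aut}(G)$ acts on the contracted graph. We use it in place of $R(G)$ from now on.

*Proof of Lemma 4.1.* All vertices in $A\cup B$ are carriers because their features are nonzero. Let $Y$ be the set of vertices joined to $B$ by a path of carriers, including $B$ itself, and suppose that $Y\cap A=\emptyset$. The set $Y$ is $N$-invariant. By equivariance,
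$$c^t_{gz}(x)=c^t_z(-x)\qquad\text{whenever }\chi(g)=-1.\tag{1}$$
In particular, $c_z^t(x)=c_z^t(-x)$ if $z$ is not a carrier. We prove by induction on $t$ that
$$c^t_z(x')=\begin{cases}c^t_z(-x)&\text{if }z\in Y,\\ c^t_z(x)&\text{otherwise.}\end{cases}\tag{2}$$

**Base case:** This holds by the definition of $x'$.

**Induction step:** If $z\in Y$, then each in-neighbor lies in $Y$ or is not a carrier. Thus, $z$ and all its in-neighbors have the same colors under $x'$ as under $-x$. If $z$ is a carrier outside $Y$, then it has no in-neighbor in $Y$ and the same holds with $x$ in place of $-x$.

If $z$ is not a carrier, choose $g$ with $gz=z$ and $\chi(g)=-1$. This element permutes the in-neighbors of $z$ in $Y$ and preserves edge labels. By (1) and (2), these in-neighbors contribute the same multiset under $x'$ as under $x$. The other in-neighbors and $z$ itself have unchanged colors. This proves (2).

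Finally, fix any $g$ with $\chi(g)=-1$. The bijection that applies $g$ on $Y$ and fixes all other vertices matches the colors under $x'$ with those under $x$ in every iteration. □

### B.2 Orbits of Carriers

For a subspace $W\le\mathbb F_2^k$, define
$$F(W)=\{i\in[k]\mid e_i+e_j\in W\text{ for some }j\ne i\}.$$
Let $c$ be the largest integer with $c!\le4^k$. Then $c=O(k/\log k)$.

**Lemma B.1.** *Suppose that $W$ has at most $4^k$ images under coordinate permutations. Then $\dim W\ge|F(W)|-2c$, and the vectors of $W$ have at most $2^{2c}$ different restrictions to $[k]\setminus F(W)$.*

*Proof.* Choose $I\subseteq[k]$ such that restriction to $I$ is a bijection $W\to\mathbb F_2^I$. Call two coordinates outside $I$ *twins* if they agree in every vector of $W$. Let $Q$ contain one coordinate from each twin class.

Suppose that a permutation of $Q$ preserves $W$. It leaves every vector of $W$ unchanged on $I$ and hence everywhere. It therefore maps coordinates to their twins and is the identity. Thus, $|Q|!\le4^k$ and $|Q|\le c$.

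Restriction to $[k]\setminus I$ is a bijection on $W^\perp$. The same argument for $W^\perp$ shows that $I$ has at most $c$ classes under the relation $e_i+e_j\in W$. Hence, $|I\setminus F(W)|\le c$.

A coordinate in a twin class of size at least three cannot lie in the support of a vector of weight two in $W$. Therefore $|F(W)\setminus I|\le2c$, which gives the first claim. Every coordinate outside $F(W)$ lies in $I\setminus F(W)$ or is a twin of a coordinate in $Q$. This gives the second claim. □

Now suppose that $\Gamma=\mathbb F_2^k\rtimes S_k$ acts on $R(G)$, and let $N=\mathbb F_2^k$. For a vertex $z$ with stabilizer $N_z$, put
$$W_z=N_z^\perp,\qquad F_z=F(W_z),\qquad f_z=|F_z|/k.$$
Then $z$ is a carrier of $\chi_J$ exactly if $J\in W_z$. For a partition $\mathcal P$ of $[k]$, let $H(\mathcal P)$ be the entropy of its relative part sizes.

**Lemma B.2.** *Suppose that $R(G)$ has at most $4^k$ edges. Let $z,z'$ be non-isolated carriers of $\chi_J$, possibly equal. Let $\mathcal P$ be the common refinement of*
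$$\{F_z,\ [k]\setminus F_z\}\quad\text{and}\quad\{F_{z'},\ J\setminus F_{z'},\ [k]\setminus(J\cup F_{z'})\}.$$
*Then the orbit of $(z,z')$ has size at least $2^{k(f_z+H(\mathcal P))-o(k)}$, where the error term depends only on $k$.*

*Proof.* The orbit of an edge is at least as large as the orbit of either endpoint, so Lemma B.1 applies to $W_z$ and $W_{z'}$. Translations preserve both subspaces and produce at least $2^{\dim W_z}\ge2^{kf_z-2c}$ images of $(z,z')$. The full orbit is at least this number times the size of the $S_k$-orbit of $(W_z,W_{z'})$.

The triple $(W_z,W_{z'},J\setminus F_{z'})$ determines $\mathcal P$ as an ordered partition with at most six parts. Its orbit therefore has size at least the corresponding multinomial coefficient, which is at least $2^{kH(\mathcal P)}/(k+1)^6$. Since $J\in W_{z'}$, Lemma B.1 shows that at most $2^{2c}$ triples in this orbit share the same pair of subspaces. □

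We also use the following consequence of the concavity of entropy:
$$H(\mathcal P)\ge h(\theta)\quad\text{if all parts have size at most }\theta k\text{ and }\theta\ge1/2.\tag{3}$$

### B.3 Parity Graphs (Theorem 4.2 and Corollary 4.3)

*Proof of Theorem 4.2.* A translation $g$ maps $a$ to $a+g$ and $(J,s)$ to $(J,s+\sum_{i\in J}g_i)$, and permutes the gadgets accordingly. Together with the coordinate permutations, this defines an action of $\Gamma$ on $P_k$.

The vertices of degree three are exactly the gadgets. Propagation from a point $a$ marks exactly the parities $(J,s)$ with $\sum_{i\in J}a_i=s$. Indeed, if two neighbors of a gadget satisfy this equation, so does the third. Conversely, every such parity is marked by induction on $|J|$.

Fix $J$ with $|J|=k/2$. Let $A$ be the set of points and $B=\{(J,0),(J,1)\}$. Set $x(a)=\chi_J(a)$, $x(J,s)=2(-1)^s$, and $x=0$ elsewhere. Consider the unique vertex with feature $2$. The points that it sees with encoding $1$ have feature $1$ under $x$ and feature $-1$ under $x'$. Hence, one transformer layer distinguishes $x$ from $x'$, and Lemma 4.1 gives a path of carriers from $A$ to $B$.

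On $A$ we have $W_z=\mathbb F_2^k$ and $f_z=1$. On $B$ we have $W_z=\{0,J\}$ and $f_z=0$. Since $2^k=n^{1-o(1)}$, we may assume that $R(P_k)$ has at most $4^k$ edges.

**Part 1.** The path has consecutive vertices $z,z'$ with $f_z\ge2/3>f_{z'}$. All parts of the partition in Lemma B.2 have size at most $2k/3$. By (3),
$$f_z+H(\mathcal P)\ge\tfrac23+h(\tfrac23)=\log3.$$
Thus, the edge between $z$ and $z'$ has at least $3^{k-o(k)}$ images.

**Part 2.** By concavity, $f+h(f)\ge3/2$ for $f\in[1/2,3/4]$. Lemma B.2 with $z'=z$ shows that a vertex on the path with $f_z$ in this interval has at least $2^{3k/2-o(k)}$ images. For large $k$, this exceeds the vertex budget.

Hence, there are consecutive vertices with $f_z>3/4$ and $f_{z'}<1/2$. All parts of $\mathcal P$ have size at most $k/2$, and those outside $F_z$ have size at most $k/4$. It follows that
$$H(\mathcal P)\ge f_z\cdot\log2+(1-f_z)\cdot\log4=2-f_z.$$
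Thus, the edge between $z$ and $z'$ has at least $4^{k-o(k)}$ images. □

*Proof of Corollary 4.3.* For numerical colors, append to $c_v$ the sum of $c_a$ over all points $a$ with $\rho(a,v)=1$. This is equivariant because the points are the vertices of degree $k$. It distinguishes the features $x,x'$ above, so the same lower bound applies.

To evaluate it, choose any point as the origin and number its neighbors. Adjacency to these neighbors gives the coordinates of all points and then the names of all vertices $(\{i\},s)$. The names of the other parities follow through the gadgets. This takes $O(n)$ operations on words of length $O(k)$.

The fast Walsh–Hadamard transform computes all values $\hat c(J)=\sum_a\chi_J(a)c_a$ in $O(k2^k)=O(n)$ arithmetic operations. The sum at $(J,s)$ is $(\hat c(\emptyset)+(-1)^s\hat c(J))/2$, and it is zero at all other vertices. Weak simulation requires the transformed graph to be constructed within a constant factor of the runtime of the layer, which contradicts the lower bound. □

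## C Proofs for Shortest Path Encodings (Section 5)

### C.1 Two Lemmas

**Lemma C.1.** *Let $N\cong\mathbb F_2^k$ act on $G$, and let $\emptyset\ne J\subseteq[k]$. Let $A\cong\mathbb F_2^k$ and $B\cong\mathbb F_2^J$ be disjoint orbits on which $N$ acts by translation. Suppose that $a\in A$ and $b\in B$ have distance $\Delta$ exactly if they agree in some coordinate of $J$. Then every simulation of one layer of the shortest path transformer has a path of carriers of $\chi_J$ from $A$ to $B$. If $\Delta=2$, the same holds for 2-hop message passing.*

*Proof.* Set $x(a)=\chi_J(a)$, $x(b)=2\chi_J(b)$, and $x=0$ elsewhere. The features on $A$ sum to zero. The vertices of $A$ that are not at distance $\Delta$ from $b$ are those that differ from $b$ throughout $J$. Hence, the features $\pm1$ at distance $\Delta$ from $b$ sum to
$$-2^{k-|J|}(-1)^{|J|}\chi_J(b).$$
This sum is determined by the updated color of $b$. At vertices with feature $2$, it has one sign under $x$ and the opposite sign under $x'$. Now apply Lemma 4.1. □

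**Lemma C.2.** *Let $T$ be a finite nonabelian simple group, and let $K\le T^k$ contain none of the $k$ factors. Let $K_i$ be its projection to factor $i$. Put $\mu_i=[T:K_i]$ if $K_i\ne T$ and $\mu_i=|T|^{1/2}$ otherwise. Then $[T^k:K]\ge\prod_i\mu_i$.*

*Proof.* Let $I=\{i\mid K_i=T\}$. Scott's lemma [Scott, 1980] states that a subgroup of $T^I$ that projects onto every factor is a product of diagonal copies of $T$, one for each part of a partition of $I$. Apply it to the projection $K_I$ of $K$.

Suppose that $\{i\}$ is a part. The subgroup $L\le K$ of elements that are trivial on $I\setminus\{i\}$ then projects onto factor $i$. Its intersection with that factor is a proper normal subgroup and hence trivial. Thus, $L$ embeds into $\prod_{j\notin I}K_j$, so all its composition factors are smaller than $T$. This contradicts that $T$ is a quotient of $L$.

Therefore all parts have size at least two, and $|K|\le|T|^{|I|/2}\prod_{j\notin I}|K_j|$. □

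### C.2 Two Hops (Theorem 5.1)

*Proof of Part 1.* Let $k$ be a multiple of nine. The graph has a vertex $(i,s)$ for all $i\in[k]$ and $s\in\mathbb F_2$. It also has a vertex for every assignment $w:D\to\mathbb F_2$ with $D=[k]$ or with $D\subset[k]$ and $|D|=2k/9$. This vertex is adjacent to $(i,w_i)$ for all $i\in D$. As $h(2/9)+2/9<1$, there are $n=\Theta(2^k)$ vertices and $O(n\log n)$ edges. The group $\mathbb F_2^k\rtimes S_k$ acts on this graph.

Fix $J$ with $|J|=2k/9$. Lemma C.1 applies with $\Delta=2$ to the assignments on $[k]$ and on $J$. It gives a path of carriers along which $f_z$ goes from $1$ to $2/9$. We may assume that $R(G)$ has at most $4^k$ edges.

Choose consecutive vertices with $f_z\ge7/9>f_{z'}$. All parts of $\mathcal P$ have size at most $7k/9$. By Lemma B.2 and (3), the edge between these vertices has at least $2^{k(7/9+h(7/9))-o(k)}$ images. Finally, $7/9+h(7/9)>1.541$. □

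*Proof of Part 2.* Assume that $\varepsilon<1$. Choose $d\ge5$ such that $t=2^d-1$ satisfies $t(t-1)/2\ge t^{2-\varepsilon/2}$. Put $\eta=\varepsilon/16$ and choose $\delta>0$ with
$$t^\delta<\min\{2^{h(\eta)},(1+1/t)^\eta\}.\tag{4}$$

The simple group $T=\mathrm{GL}_d(\mathbb F_2)$ acts on the set $P$ of nonzero vectors and on the set $L$ of nonzero linear forms. Every proper subgroup has index at least $t$ [Cooperstein, 1978]. A subgroup of the odd index $t$ contains a Sylow 2-subgroup. Over $\mathbb F_2$ this is a Borel subgroup, whose overgroups are the stabilizers of flags. Hence, the subgroups of index $t$ are exactly the stabilizers of elements of $P$ or $L$. Moreover, $|T|^{1/2}\ge t+1$, and every orbit on $P\times L$ has size at least $t(t-1)/2$.

**The graph.** The vertex set is the disjoint union of $P^k$, $L^k$, and $[k]\times P$. Join $u\in P^k$ to all $(i,u_i)$. Join $v\in L^k$ to all $(i,p)$ with $v_i(p)=1$. There are $n=\Theta(t^k)$ vertices and $O(n\log n)$ edges, and $T^k\rtimes S_k$ acts on the graph.

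Let $g\in T$ exchange the basis vectors $e_1,e_2$ and fix the others. Lemma C.1 applies with
$$N=\langle g\rangle^k,\quad J=[k],\quad A=\{e_1,e_2\}^k,\quad B=\{e_1^*,e_2^*\}^k,\quad\Delta=2.$$
We obtain a path of carriers from $A$ to $B$.

**Vertices on the path.** Let $K$ be the stabilizer of a carrier $z$ in $T^k$. It contains no factor, since it does not contain the copy of $g$ in that factor. Let $I_P(z)$ and $I_L(z)$ be the sets of $i$ for which $K_i$ is the stabilizer of an element of $P$ and of $L$, respectively. Let $r(z)$ be the number of remaining coordinates.

By Lemma C.2, the $T^k$-orbit of $z$ has size at least $t^k(1+1/t)^{r(z)}$. The set $I_P(z)$ is constant on this orbit and is permuted by $S_k$. Thus, the full orbit has size at least
$$t^k(1+1/t)^{r(z)}\binom{k}{|I_P(z)|}.$$
For large $k$, the vertex budget and (4) imply that $r(z)<\eta k$ and $|I_P(z)|\notin[\eta k,(1-\eta)k]$.

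**A large edge orbit.** We have $I_P=[k]$ on $A$ and $I_P=\emptyset$ on $B$. Hence, some consecutive vertices satisfy $|I_P(z)|>(1-\eta)k$ and $|I_L(z')|>(1-2\eta)k$. In every coordinate of $I_P(z)\cap I_L(z')$, their joint stabilizer fixes a pair in $P\times L$. The edge between them therefore has at least
$$\big(t(t-1)/2\big)^{(1-3\eta)k}\ge t^{(2-7\varepsilon/8)k}$$
images. For large $k$, this exceeds $n^{2-\varepsilon}$. □

### C.3 Bounded Degree (Theorem 5.2)

*Proof.* Let $\ell$ be even and $k=100\ell$. At most $2^\ell100^{\ell/2}=20^\ell$ words in $[100]^\ell$ agree with a given word in more than $\ell/2$ positions. We can therefore greedily choose $5^\ell$ words that pairwise agree in at most $\ell/2$ positions. Identifying $[k]$ with $[\ell]\times[100]$ gives a family $\mathcal C$ of $5^\ell$ subsets of $[k]$. They have size $\ell$ and pairwise intersections of size at most $\ell/2$.

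**The graph.** A *domain* is $[k]$ or a set $[k]\setminus C$ with $C\in\mathcal C$. A *connector* is a rooted tree of maximum degree three whose root has degree one and whose leaves all have depth $k$. One exists for every number $q$ of leaves with $1\le q\le2^{k-1}$, and it has $O(kq)$ vertices. We build the graph in three steps.

1. For every domain $D$, every $i\in D$, and $0\le j\le k$, create a vertex $(D,i,j,w)$ for each assignment $w:\{i\}\cup(D\cap[j])\to[5]$. For $j\ge1$, join it to $(D,i,j-1,w')$, where $w'$ is the restriction of $w$.
2. For every domain $D$ and every $w:D\to[5]$, create a *word vertex* $w$. Make it the root of a connector with leaves $(D,i,k,w)$ for $i\in D$. Use the same tree for all $w$ with the same domain.
3. For $i\in[k]$ and $s\in[5]$, make $([k],i,0,s)$ the root of a connector whose leaves are the vertices $(D,i,0,s)$ with $D\ne[k]$, if there are any. Use the same tree for all $s$.

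The maximum degree is six. There are $2\cdot5^k$ word vertices, so $n=O(k^25^k)$. The group $A_5^k$ acts by permuting the letters in each coordinate.

The graph has levels $0,\dots,5k$, and every edge joins consecutive levels. The words with domain $[k]$ form level $0$ and the other words form level $5k$. A path of length $5k$ between these levels selects a coordinate and preserves its letter. Thus, two such words have distance $5k$ exactly if they agree in some coordinate.

**Counting edges.** For $C\in\mathcal C$ and $J=[k]\setminus C$, apply Lemma C.1 with
$$N=\langle(12)(34)\rangle^k,\quad A=\{1,2\}^k,\quad B=\{1,2\}^J,\quad\Delta=5k.$$
For a vertex $z$ of $R(G)$, let $Q_z$ be the set of $i$ such that the $i$-th factor $A_5$ fixes $z$. This set is constant on $A_5^k$-orbits. Every carrier of $\chi_J$ satisfies $Q_z\subseteq C$. Moreover, $Q_z=\emptyset$ on $A$ and $Q_z=C$ on $B$.

The path of carriers therefore contains an edge with endpoints $z,z'$ such that $|Q_z|\le\ell/2<|Q_{z'}|$. Proper subgroups of $A_5$ have index at least five, and $|A_5|^{1/2}>5$. Lemma C.2, applied to the factors outside $Q_z$, shows that this edge has at least $5^{k-\ell/2}$ images.

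The orbit of this edge determines $Q_{z'}$, which is contained in only one member of $\mathcal C$. Different members of $\mathcal C$ therefore yield different orbits. In total, $R(G)$ has at least $5^{k+\ell/2}=5^{1.005k}$ edges, which exceeds $n^{1.004}$ for large $k$. □
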